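# Separated Continuous Conic Programming: Finitely Many Breakpoints for Quadratic Costs, Chattering for Second-Order Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the form of optimal solutions in separated continuous conic programming. Suppose convex quadratic costs in the state and in the control are added to a separated continuous linear program with constant coefficients. We prove that every solvable instance has an optimal solution with at most $N$ analytic pieces, where $N$ depends on the matrices but not on the horizon or the data vectors. The costs may be singular, and no nondegeneracy condition or constraint qualification is assumed. If the control cost is linear, the control can be taken piecewise constant and $N$ depends only on the dimensions. As an application, we answer a convergence question of Wang, Zhang and Yao for strictly convex sign-constrained linear quadratic control with bounded controls. In contrast, we give a program with four three-dimensional second-order cone constraints in which every optimal control switches infinitely often.

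**Keywords:** continuous optimization, conic programming, singular control, breakpoints, chattering.

**MSC subject classification:** 90C25, 49N10, 49M25.

## 1 Introduction

Wang, Zhang and Yao [15] introduced the *separated continuous conic program*

$$
\begin{array}{lll}
(SCCP)&\max&\int_0^T[(\gamma+(T-t)c)'u(t)+d'x(t)]\,dt\\
&\text{s.t.}&\alpha+ta-\int_0^tGu(s)\,ds-Fx(t)\in\mathcal K_1,\\
&&b-Hu(t)\in\mathcal K_2,\quad u(t)\in\mathcal K_3,\quad x(t)\in\mathcal K_4,\quad t\in[0,T].
\end{array}\tag{1}
$$

Here $u$ and $x$ are bounded and measurable, the $\mathcal K_i$ are closed convex cones, and a prime denotes transposition. With orthants, (1) is a separated continuous linear program (SCLP).

A solvable SCLP has a piecewise constant optimal control with finitely many breakpoints, and its exact solution methods rest on this fact. For SCCP, [15] proves strong duality and approximates the optimal value by discretization. It does not determine the form of optimal solutions, and it ends by asking whether the discretized solutions converge.

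Our main object is the *separated continuous quadratic program*

$$
\begin{array}{lll}
(SCQP)&\max&\int_0^T[(\gamma+(T-t)c)'u+d'x-\tfrac12u'Ru-\tfrac12x'Qx]\,dt\\
&\text{s.t.}&\int_0^tGu(s)\,ds+Fx(t)\le\alpha+ta,\\
&&Hu(t)\le b,\quad u(t)\ge0,\quad x(t)\ge0,\quad t\in[0,T],
\end{array}\tag{2}
$$

where $Q$ and $R$ are symmetric positive semidefinite. Epigraph variables turn (2) into an SCCP. The class contains SCLP, the sign-constrained linear quadratic (LQ) problem of [15, §5.2], and fluid networks with quadratic holding costs, for which $R=0$.

Finiteness of the set of breakpoints cannot be taken for granted here. Fuller's problem [5] has linear dynamics, a convex quadratic state cost and a control confined to an interval. Its optimal control *chatters*, that is, it switches infinitely often in finite time.

We prove three results.

- Every solvable SCQP has an optimal solution with at most $N$ pieces, each a combination of polynomials and real exponentials. The number $N$ depends only on $G,F,H,Q,R$. If $R=0$, the control is piecewise constant and $N$ depends only on the dimensions (Theorem 4.2).
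- For feasible, strictly convex sign-constrained LQ problems with a bounded control set, the discretized controls of [15] converge in $L^2$, even if $R=0$ (Theorem 5.1). Uniqueness of the optimal solution alone does not suffice.
- Finiteness fails if quadratic expressions are allowed in the constraints. We give an SCCP with rational data and second-order cones in which every optimal control chatters (Theorem 5.3).

The rest of this section covers earlier work and preliminaries. In §2 we introduce a symmetric complementarity system, and in §3 we bound the number of its breakpoints. In §4 we connect it to SCQP and prove the main theorem. The convergence theorem and the chattering example are in §5, and open questions are in §6.

### 1.1 Related Literature

The structure theory of SCLP begins with Anderson, Nash and Perold [1]. Pullan [9] obtained piecewise constant and piecewise analytic solutions under corresponding assumptions on the data. Weiss [16] and Shindin and Weiss [13] describe solutions by finite sequences of bases. In their setting the objective value of a linear program for the rates is monotone across breakpoints and takes finitely many values. Lemma 2.2 is the analogue of this monotonicity. With quadratic costs the value varies continuously, so monotonicity no longer gives a count.

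Brunovský [2] constructed a regular synthesis for LQ problems with a positive definite control cost and linear control constraints. Sussmann [14] bounded the number of switchings of piecewise analytic vector fields. Shen and Pang [12], Camlibel, Pang and Shen [3], and Shen [11] proved finiteness results and bounds on finite time intervals for complementarity and piecewise affine systems. These results concern dynamics that reduce to a differential equation with a continuous right-hand side, which is not the case for bang-bang controls or at contacts with state constraints.

Recently Langlois, Onwunta and Darbon [8] ruled out a finite accumulation time for the breakpoints of the descent trajectory of a convex quadratic program. That trajectory corresponds to $S=-I$ in system (3) below, whereas optimal control leads to an indefinite $S$. We know of no earlier finiteness theorem that allows singular quadratic costs together with arbitrary polyhedral state and control constraints.

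For chattering, see [5, 10, 17]. The self-similar construction in §5.2 follows Fuller's. The new point there is its exact realization as a separated program. The monotone quotients in Lemma 3.4 are inspired by the control functions of Kurdyka, Mostowski and Parusiński [7].

### 1.2 Preliminaries

We use the following standard facts.

1. *Hoffman's bound* [6]. The distance from a point to the solution set of a feasible linear system is at most a constant times the violation of the system at that point. The constant depends only on the matrix.

2. Linear images of polyhedral cones are polyhedral, hence closed.

3. Consider $\min\{d'x+\frac12x'Qx: Gy+Fx\le0\}$, and let $X$ be the polyhedral cone of parameters $y$ for which it is feasible. Suppose no $x$ satisfies $Fx\le0$, $Qx=0$ and $d'x<0$. Then the solution set $\mathcal X(y)$ is nonempty for $y\in X$ [4]. It has an element of norm at most $C(|y|+|d|)$, by Hoffman's bound applied to the optimality conditions with a fixed active set.

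4. In item 3, $Qx$ and $d'x$ are constant on $\mathcal X(y)$. By the optimality conditions, their graphs over $X$ are finite unions of polyhedra. They are therefore piecewise affine and Lipschitz in $y$. Hoffman's bound then shows that $\mathcal X(y)$ is Lipschitz in the Hausdorff distance. The optimal value is Lipschitz on bounded subsets of $X$.

5. A nonzero function $\sum_i p_i(t)e^{\mu_it}$, with real $\mu_i$ and polynomials $p_i$, has fewer than $\sum_i(1+\deg p_i)$ real zeros.

6. A Lipschitz function of one variable maps null sets to null sets. Two such functions have equal derivatives almost everywhere on the set where they agree.

## 2 A Symmetric System and Its Modes

Fix symmetric $\nu\times\nu$ matrices $S$ and $M$, with $M$ positive semidefinite, and a matrix $A$ with rows $A_i$. The matrix $S$ may be singular and indefinite. Given vectors $f$ and $\beta$, write

$$\xi=Mz+f,\qquad s=Az-\beta .$$

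A *solution* on a compact interval $J$ is a Lipschitz function $z$ with $s\ge0$ such that, for almost every $t$, some $\lambda$ satisfies

$$S\dot z=\xi-A'\lambda,\qquad\lambda\ge0,\qquad\lambda's=0.\tag{3}$$

**Notation and Conventions:**

- The active set is $I(t)=\{i:s_i(t)=0\}$. At an interior point of differentiability, the *mode* is $\sigma(t)=(I(t),\operatorname{sign}\dot s(t))$. We write $\sigma=(I_\sigma,\epsilon_\sigma)$. The sign vector $\epsilon_\sigma$ vanishes on $I_\sigma$.
- An interior time is *regular* if (3) holds there and it is a density point of the set of times with the same mode. Almost every time is regular. A mode *occurs* if it is the mode of a regular time. It then occupies a set of positive measure.
- All hyperplanes pass through the origin.
- For an index set $I$, put
$$L_I=\ker A_I,\quad L_I^0=\{v\in L_I:Sv\perp L_I\},\quad L_I^1=\{v\in L_I:Mv\perp L_I^0\}.$$
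We call $I$ *admissible* if $L_I^0\cap\ker M=\{0\}$.

For admissible $I$, the form $M$ is positive definite on $L_I^0$. Hence $L_I=L_I^0\oplus L_I^1$, and $S$ is nondegenerate on $L_I^1$. With a basis of $L_I^1$ as the columns of $E$, define the symmetric matrix

$$P_I=E(E'SE)^{-1}E',$$

taking $P_I=0$ if $L_I^1=\{0\}$. We abbreviate $P_{I_\sigma}$ to $P_\sigma$.

**Lemma 2.1** *If $f$ lies outside a fixed finite union of hyperplanes, then at every regular time $I(t)$ is admissible and*

$$\dot z=P_{\sigma(t)}\xi,\qquad\dot\xi=MP_{\sigma(t)}\xi.\tag{4}$$

**Proof.** Let $I=I(t)$. We have $\dot z\in L_I$ and $S\dot z-\xi\perp L_I$, so $\xi\perp L_I^0$. A nonzero vector in $L_I^0\cap\ker M$ would therefore be orthogonal to $f$. We exclude this with one hyperplane for each inadmissible $I$.

The relation $\xi\perp L_I^0$ holds at almost all times with the same mode. Differentiating it at the density point $t$ gives $M\dot z\perp L_I^0$. Thus $\dot z\in L_I^1$ and $S\dot z-\xi\perp L_I^1$, which gives (4). □

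From now on $f$ avoids these hyperplanes. Let $\mathcal C_\sigma$ be the polyhedral cone of all $\xi$ for which $v=P_\sigma\xi$ has two properties:

- $Sv=\xi-A'\lambda$ for some $\lambda\ge0$ supported on $I_\sigma$;
- $A_iv\ge0$, $A_iv=0$ or $A_iv\le0$ according as $\epsilon_{\sigma,i}$ is $1$, $0$ or $-1$.

At regular times, $\xi(t)\in\mathcal C_{\sigma(t)}$. Write $\sigma\to\tau$ if $\epsilon_\sigma\le0$ on $I_\tau$ and $\epsilon_\tau\ge0$ on $I_\sigma$.

**Lemma 2.2** *If $\sigma\to\tau$ and $\xi\in\mathcal C_\sigma\cap\mathcal C_\tau$, then $\xi'(P_\tau-P_\sigma)\xi\ge0$.*

**Proof.** Let $(v_\sigma,\lambda_\sigma)$ and $(v_\tau,\lambda_\tau)$ be as in the definition of the cones. Since $S$ is symmetric,

$$\xi'v_\tau-\xi'v_\sigma=\lambda_\sigma'Av_\tau-\lambda_\tau'Av_\sigma\ge0.\qquad\square$$

We do not yet know that switches are isolated, so we work with a weaker property. A solution is *orderly* if any two regular times are joined by a *chain*: a finite increasing sequence of regular times whose successive modes are related by $\to$.

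A piecewise analytic solution is orderly. Its mode is constant between finitely many times. Just before such a time, each slack that vanishes there is nonincreasing, and just after it, each such slack is nondecreasing.

The *type* of a solution on $J$ is the pair $(\Sigma,\Gamma)$. Here $\Sigma$ is the set of modes that occur, and

$$\Gamma=\{(\sigma,\tau)\in\Sigma^2:\ \sigma\to\tau,\ \ \xi(t)\in\mathcal C_\sigma\cap\mathcal C_\tau\text{ for some }t\in J\}.$$

**Lemma 2.3** *Let $z$ be orderly. Let $e_\sigma$, $\sigma\in\Sigma$, be Lipschitz functions on $J$ such that $e_\sigma(t)\le e_\tau(t)$ whenever $(\sigma,\tau)\in\Gamma$ and $\xi(t)\in\mathcal C_\sigma\cap\mathcal C_\tau$. Put $e(t)=e_{\sigma(t)}(t)$. Then, for regular $t_1<t_2$,*

$$e(t_2)-e(t_1)\ge\int_{t_1}^{t_2}\dot e_{\sigma(t)}(t)\,dt .$$

**Proof.** Fix $\varepsilon>0$. After subtracting a common Lipschitz function from all $e_\sigma$, we may assume $\dot e_{\sigma(t)}(t)=\varepsilon$ almost everywhere. It suffices to prove $e(t_1)\le e(t_2)$ in this case and then let $\varepsilon\to0$.

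Let $\mathcal N$ be a null set outside which $t$ is regular, all $e_\sigma$ are differentiable, and $e_\sigma(t)=e(t)$ implies $\dot e_\sigma(t)=\varepsilon$. Suppose $e(t_1)>e(t_2)$. Choose a level $l$ strictly between these values and outside all the sets $e_\sigma(\mathcal N)$. Let $t_*$ be the infimum of the regular $t\ge t_1$ with $e(t)<l$. There are regular times $t_k^-\le t_*\le t_k^+$, converging to $t_*$, with $e(t_k^-)\ge l>e(t_k^+)$.

Join $t_k^-$ to $t_k^+$ by a chain, or by two chains meeting at $t_*$ if $t_*$ is regular. After deleting loops from each chain and taking a subsequence, the list of modes $\sigma_0,\dots,\sigma_p$ is independent of $k$. By closedness, $\xi(t_*)$ belongs to all their cones. Hence

$$l\le e_{\sigma_0}(t_*)\le\dots\le e_{\sigma_p}(t_*)\le l .$$

It follows that $t_*\notin\mathcal N$. Thus $\sigma(t_*)$ is on the list, $e(t_*)=l$, and $\dot e_{\sigma_p}(t_*)=\varepsilon$. This contradicts $e_{\sigma_p}(t_k^+)<l$. □

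## 3 Counting the Breakpoints

Call an interval *plain* if $\dot z=P_I\xi$ almost everywhere on it for a single admissible $I$. Then $z$ is analytic there. Let $n(J)\le\infty$ be the least number of plain intervals that partition $J$. This count is monotone and subadditive, and it has two further properties.

**(a)** If $n\le K$ on every compact interval in the interior of $J$, then $n(J)\le K$. To see this, take a limit of partitions and index sets.

**(b)** If $n(J)>2kK$, then $J$ can be divided into $k$ intervals, each with $n>K$. Starting from the left endpoint $t_0$, let $t_{i+1}$ be the last time with $n([t_i,t_{i+1}])\le K$. If this process stalls, (a) gives infinitely many disjoint intervals with $n>K$. Otherwise use the intervals $[t_{2i},t_{2i+2}]$.

A class of solutions is *bounded* if $n(J)$ is bounded over its members with $f$ outside some finite union of hyperplanes. The interval and the vectors $f,\beta$ may vary within the class.

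A *bad sequence* is a sequence of solutions with $n(J_k)\to\infty$ such that each hyperplane contains only finitely many $f_k$. Every unbounded class contains one: choose $f_k$ outside the spans of all sets of at most $\nu-1$ earlier terms. The same construction can take its $k$th term from the $k$th of a sequence of unbounded classes.

We shall prove that the class of orderly solutions is bounded, by induction on $|\Sigma|+|\Gamma|$. Throughout §§3.1–3.3, fix a type $(\Sigma,\Gamma)$ and consider orderly solutions of this type and their restrictions. Assume that all smaller types satisfy $n\le K_0$ outside a finite union of hyperplanes, which $f$ avoids. Then **every subinterval with $n>K_0$ has the full type $(\Sigma,\Gamma)$**.

Let $V$ be the subspace on which all $P_\sigma$, $\sigma\in\Sigma$, agree. Let $\Pi$ be the orthogonal projection onto $V^\perp$. An interval on which $\Pi\xi\equiv0$ is plain. We write $|v|_M^2=v'Mv$.

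### 3.1 A Linear Lyapunov Function

The first lemma linearizes the quadratic inequality of Lemma 2.2 without any error term. This is where polyhedrality is essential.

**Lemma 3.1** *There is no bad sequence admitting functions $\rho_k>0$, a vector $\chi\ne0$ and a mode $\tau\in\Sigma$ such that, with $g_\sigma=(P_\sigma-P_\tau)\chi$,*

$$\Pi\xi=\rho_k(\chi+o(1)),\tag{5}$$

$$g_\sigma'MP_\sigma\xi\ge\rho_k\big(\tfrac12|g_\sigma|_M^2-o(1)\big)\qquad(\sigma\in\Sigma),\tag{6}$$

*uniformly on $J_k$ as $k\to\infty$.*

**Proof.** Suppose there is one. For large $k$, divide $J_k$ into three intervals of full type.

Let $(\sigma,\tilde\sigma)\in\Gamma$ and $\Delta=P_{\tilde\sigma}-P_\sigma$. The cone $\Pi(\mathcal C_\sigma\cap\mathcal C_{\tilde\sigma})$ is closed, so it contains $\chi$ by (5). Since $\Delta V=0$, Lemma 2.2 shows that the form $\Delta$ is nonnegative on this cone.

Apply Lemma 2.3 to the constants $\chi'P_\sigma\chi$. It shows that $\chi'P_{\sigma(t)}\chi$ is nondecreasing. Every mode occurs in both the first and the last interval, so these constants are all equal. Thus $\chi'\Delta\chi=0$. For $\xi\in\mathcal C_\sigma\cap\mathcal C_{\tilde\sigma}$, evaluate the form at $\chi+\varepsilon\Pi\xi$ and let $\varepsilon\downarrow0$. This gives

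$$\chi'\Delta\xi\ge0 .$$

Lemma 2.3 therefore applies to $e_\sigma(t)=g_\sigma'\xi(t)$. In mode $\sigma$ its derivative is $g_\sigma'MP_\sigma\xi$. This is zero if $Mg_\sigma=0$. Otherwise it is positive for large $k$, by (6). So $e$ is nondecreasing, and it vanishes in mode $\tau$.

Since $\tau$ occurs in the first and last intervals, $e$ and $\dot e_{\sigma(t)}$ vanish almost everywhere on the middle one. Every mode occupies positive measure there. Hence $Mg_\sigma=0$ for all $\sigma$, and then

$$g_\sigma'f_k=g_\sigma'\xi=0.$$

Some $g_\sigma$ is nonzero because $0\ne\chi\in V^\perp$. Thus all but finitely many $f_k$ lie in one hyperplane, a contradiction. □

To verify (6) we shall choose $\tau$ of least speed and use

$$(v-\tilde v)'Mv\ge\tfrac12|v-\tilde v|_M^2\qquad\text{if }|\tilde v|_M\le|v|_M.\tag{7}$$

### 3.2 Short Intervals

**Lemma 3.2** *For some $\varepsilon_0>0$, the class of solutions with $|J|\le\varepsilon_0$ is bounded.*

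**Proof.** Otherwise there is a bad sequence with $|J_k|\to0$. By (b), divide $J_k$ into a growing number of intervals with $n>K_0$.

Color each triple of division points according to which of its two gaps is longer. Ramsey's theorem gives division points $t_0,t_1,\dots,t_p$, with $p\to\infty$, such that after moving $t_0$ to the origin the other points have the same sign and $|t_{i+1}|\ge2|t_i|$.

Fix $\sigma_0\in\Sigma$, and put $L=MP_{\sigma_0}$ and $\bar\xi(t)=e^{tL}\xi(0)$. By the Cayley–Hamilton theorem,

$$\Pi\bar\xi(t)=\sum_{j<\nu}a_jt^j(1+O(t)),\qquad a_j=\Pi L^j\xi(0)/j!.$$

Let $\rho(t)=\max_j|a_j||t|^j$. Since

$$\tfrac d{dt}(\xi-\bar\xi)=MP_\sigma(\xi-\bar\xi)+M(P_\sigma-P_{\sigma_0})\Pi\bar\xi,$$

Gronwall's inequality gives $|\xi-\bar\xi|=O(|t|\rho(t))$. The $a_j$ cannot all vanish, since $J_k$ is not plain.

Two nonzero terms $|a_j||t|^j$ are within a factor $p$ of each other on only $O(\log p)$ of the intervals between successive points $t_1,\dots,t_p$. Hence there is a run of these intervals, growing in number, on which one term exceeds all others by a factor $p$. Restrict $J_k$ to this run. The sequence remains bad. Along a subsequence, (5) holds with $\rho=|a_j||t|^j$ and a unit vector $\chi$.

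Now put

$$v_\sigma(t)=P_{\sigma_0}\bar\xi(t)+\rho(t)(P_\sigma-P_{\sigma_0})\chi,$$

so that $P_\sigma\xi=v_\sigma+o(\rho)$. The spectrum of $L$ is real, since it is that of $M^{1/2}P_{\sigma_0}M^{1/2}$. By item 5 of §1.2, the functions $|v_\sigma(t)|_M^2$ change order a bounded number of times.

After another restriction and passage to a subsequence, the sequence is still bad and one mode $\tau$ minimizes $|v_\sigma(t)|_M$ throughout. Since $v_\sigma-v_\tau=\rho g_\sigma$, (7) gives (6). This contradicts Lemma 3.1. □

### 3.3 Long Intervals

We first remove the part of the motion common to all modes. Let $V_\infty$ be the largest subspace of $V$ invariant under $MP_\sigma$. It does not depend on $\sigma\in\Sigma$.

Write $M=D'D$ with $D$ of full row rank, and put $W=\{w:D'w\in V_\infty\}$. The symmetric matrix $DP_\sigma D'$ preserves $W$, hence also $W^\perp$. Denote its restriction to $W^\perp$ by $B_\sigma$. Choose a complement $\Xi$ and decompose

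$$\mathbb R^\nu=V_\infty\oplus D'W^\perp\oplus\Xi,\qquad\xi=\xi_\infty+D'w+\zeta .$$

By (4), $\zeta$ is constant, and in mode $\sigma$,

$$\dot w=B_\sigma w+b_\sigma,\tag{8}$$

where $b_\sigma$ is the orthogonal projection of $DP_\sigma\zeta$ onto $W^\perp$.

Define $\psi_\sigma(w)=(D'w+\zeta)'P_\sigma(D'w+\zeta)$. Its gradient on $W^\perp$ is twice the right side of (8), and $\psi_\tau-\psi_\sigma=\xi'(P_\tau-P_\sigma)\xi$. By Lemmas 2.2 and 2.3, $\psi(t)=\psi_{\sigma(t)}(w(t))$ satisfies

$$\psi(t_2)-\psi(t_1)\ge2\int_{t_1}^{t_2}|\dot w|^2dt.\tag{9}$$

Put $r=|(w,\zeta)|$. If $r$ vanishes once, it vanishes throughout and $J$ is plain. Otherwise define the direction $\theta=(w,\zeta)/r$.

**Lemma 3.3** *For some $\eta_0>0$, the class of solutions with $\operatorname{diam}\theta(J)\le\eta_0$ is bounded.*

**Proof.** Otherwise there is a bad sequence along which $\theta$ converges uniformly to a constant $\theta_*$. By Lemma 3.2 we may assume $|J_k|\ge\varepsilon_0$. Identify pairs $(w,\zeta)$ with elements of $\mathbb R^\nu/V_\infty$, and let $\xi_*$ represent $\theta_*$. If $\Lambda_\sigma$ is the map induced by $MP_\sigma$ on this quotient, then

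$$\dot\theta=\Lambda_\sigma\theta-(\theta'\Lambda_\sigma\theta)\theta .$$

Suppose $\xi_*\in V$. Then $\Lambda_\sigma\theta_*$ is independent of $\sigma$, so $\dot\theta$ converges uniformly to a constant. This constant is zero because $|J_k|\ge\varepsilon_0$. Thus $V_\infty+\mathbb R\xi_*$ is a larger invariant subspace of $V$, which is impossible.

So $\chi=\Pi\xi_*\ne0$, and (5) holds with $\rho=r$. Choose $\tau$ minimizing $|P_\sigma\xi_*|_M$. The functional

$$\xi\mapsto g_\sigma'MP_\sigma\xi=\chi'(P_\sigma-P_\tau)MP_\sigma\xi$$

vanishes on $V_\infty$. Along the solution it therefore equals $r(g_\sigma'MP_\sigma\xi_*+o(1))$. Since $g_\sigma=P_\sigma\xi_*-P_\tau\xi_*$, (7) gives (6), contradicting Lemma 3.1. □

**Lemma 3.4** *For every $\eta>0$, the number of non-overlapping plain subintervals on which $\theta$ has diameter greater than $\eta$ is bounded in terms of $\eta$ and the matrices.*

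**Proof.** Call these subintervals *turning pieces*. On each of them, analyticity shows that (8) and $\psi=\psi_\sigma(w)$ hold with a single $\sigma\in\Sigma$.

Multiply $(w,\zeta)$ by a positive constant, and $\psi$ by its square, so that $|\zeta|\le1\le r$ on $J$. Below, $c$ and $C$ denote small and large positive constants depending only on $\eta$ and the matrices. They do not depend on the parameters $r_0$ and $\delta$, which are chosen last.

Write $b_\sigma=B_\sigma a_\sigma+h_\sigma$, with $h_\sigma\in\ker B_\sigma$ and $a_\sigma\perp\ker B_\sigma$. Both vectors have norm at most $C$. In mode $\sigma$, split $w+a_\sigma=w^\circ+\hat w$ into its parts in $\ker B_\sigma$ and its orthogonal complement. Then, for a constant $\kappa_\sigma$,

$$v:=\dot w=B_\sigma\hat w+h_\sigma,\qquad\psi-\kappa_\sigma=\hat w'B_\sigma\hat w+2h_\sigma'w=w'v+O(r).$$

We have $|h_\sigma|\le|v|\le Cr$ and $|\hat w|\le C|v|$. Consequently

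$$|\psi-\kappa_\sigma|\le2r|h_\sigma|+C|v|^2,\qquad|\psi-\kappa_\sigma|\le r|v|+Cr,\qquad|\psi-\kappa_\sigma|\le Cr|v|.\tag{10}$$

Also $|\dot r|\le|v|$ and $|\dot\theta|\le|v|/r$.

*Step 1: bounded regions.* We claim that the length of $w$ within $\{r\le r_1\}$ is at most $Cr_1$. Consider the times in mode $\sigma$, and recall from (9) that $2|v|^2dt\le d\psi$.

Where $|\psi-\kappa_\sigma|\le4r_1|h_\sigma|$, the bound $|v|\ge|h_\sigma|$ gives length at most $4r_1$. If $h_\sigma=0$, these times contribute no length. At the remaining times, (10) gives $|v|\ge c|\psi-\kappa_\sigma|^{1/2}$ and $|\psi-\kappa_\sigma|\le Cr_1^2$. Integration in $\psi$ proves the claim.

A turning piece that meets $\{r\le r_0\}$ has length at least $\min(\eta,1)$ within $\{r\le r_0+1\}$. For fixed $r_0$, there are boundedly many such pieces. We discard them.

*Step 2: progress on each remaining piece.* Define

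$$\phi_1=\frac{\psi-\kappa_\sigma}{r^2},\qquad\phi_2=\frac{\psi-\kappa_\sigma}{2r|h_\sigma|}\quad(h_\sigma\ne0).$$

We show that, for large $r_0$, each remaining piece contains an interval on which one of these functions is bounded by $C$ in absolute value and increases by at least $c$.

Choose a subinterval $J_0$ of the piece such that $\theta$ is displaced by at least $\eta/3$ before, across and after $J_0$. Since $|\dot\theta|\le C$, the piece extends for a time $c$ on both sides of $J_0$. The components of $w+a_\sigma$ in the eigenspaces of $B_\sigma$ are

$$w^\circ(0)+th_\sigma,\qquad e^{\mu t}\hat w_\mu(0)\quad(\mu\ne0).$$

Fix $\varepsilon$ small in terms of $\eta$ and the dimension.

Suppose first that two components have norm at least $\varepsilon r$ at some time in $J_0$. They keep norm at least $\varepsilon r/2$ for a time $c$. The Rayleigh quotient of $B_\sigma$ at $w+a_\sigma$ equals $\phi_1+O(1/r_0)$. Up to $O(1/r_0)$, its derivative is twice the variance of the eigenvalues, weighted by the squared norms of the components. This variance is at least $c$, so $\phi_1$ makes the required gain.

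Otherwise, by continuity, one fixed component dominates on $J_0$ and all others have norm below $\varepsilon r$. Its direction is within $O(\varepsilon+1/r_0)$ of $\theta$. An exponential component has constant direction, so the dominant one is $w^\circ$. Thus $h_\sigma\ne0$, and the angle between $w^\circ$ and $h_\sigma$ decreases by at least $\eta/4$ on $J_0$.

Take $t$ in the middle third of this angular range. The times $t\pm c\,r(t)/|h_\sigma|$ belong to $J_0$, and all components are $O(r(t))$ at these times. Hence

$$|\hat w(t)|\le Cr\,e^{-cr/|h_\sigma|}.$$

Since $r/|h_\sigma|\ge r_0/C$, it follows that $\phi_2=\cos\angle(w^\circ,h_\sigma)+o(1)$ as $r_0\to\infty$. So $\phi_2$ makes the required gain.

Shrinking the interval, we may also assume that the chosen function $\phi$ has constant sign and that $c\le|\phi|\le C$. By the last bound in (10),

$$|d\log r|\le C\,\big|d\log|\psi-\kappa_\sigma|\big| .$$

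Therefore $|\psi-\kappa_\sigma|$ changes by a factor of at least $1+c$ across the interval.

*Step 3: the progress is not lost.* It suffices to count intervals from Step 2 with the same $\sigma$, the same function $\phi$ and the same sign. Reversing time and changing the signs of $B_\sigma,b_\sigma,\psi$ preserves (8) and (9). So assume the sign is positive.

Fix a small $\delta>0$. For each $\tau$ with $\kappa_\tau\ne\kappa_\sigma$, discard the intervals on which $\psi-\kappa_\sigma$ meets

$$\big[\,|\kappa_\tau-\kappa_\sigma|/3,\ |\kappa_\tau-\kappa_\sigma|/\delta\,\big].$$

By geometric growth, this removes $O(\log(1/\delta))$ intervals. The rest form boundedly many runs with the following property. If $\psi-\kappa_\sigma$ goes from $Y_1$ to $Y_2$ during a run, then each $|\kappa_\tau-\kappa_\sigma|$ is either at most $\delta Y_1$ or at least $3Y_2$.

Fix a run, let $\kappa$ be the largest $\kappa_\tau$ of the first kind, and put $Y=\psi-\kappa$. Throughout the run, including the times between its intervals,

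$$(1-\delta)(\psi-\kappa_\sigma)\le Y\le\min_\tau|\psi-\kappa_\tau| .$$

By (10), whichever mode is active,

$$Y\le2r|v|+C|v|^2,\qquad Y\le r|v|+Cr,\qquad Y\le Cr|v|.\tag{11}$$

For a large constant $C_1$, consider

$$\Phi_1=\frac{\sqrt Y}{r}-\frac{C_1}{\sqrt Y},\qquad\Phi_2=\frac{r^2}{Y^2}+\frac{C_1}{Y}.$$

Using $\dot Y\ge2|v|^2$ and $|\dot r|\le|v|$, we obtain

$$\dot\Phi_1\ge\frac{|v|}{r^2\sqrt Y}\Big(r|v|+\frac{C_1r^2|v|}{Y}-Y\Big)\ge0,$$

$$\dot\Phi_2\le\frac{2|v|}{Y^3}\big(rY-2r^2|v|-C_1Y|v|\big)\le0.$$

The first sign follows from the last two bounds in (11). The second is clear if $Y\le2r|v|$, and otherwise follows from the first bound. Singular increases of $Y$ act in the same directions. Thus $\Phi_1$ is nondecreasing and $\Phi_2$ is nonincreasing.

On the selected intervals we have, in the two respective cases,

$$\Phi_1=\sqrt{\phi_1}+O(\delta+1/r_0),\qquad4|h_\sigma|^2\Phi_2=\phi_2^{-2}+O(\delta+1/r_0).$$

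So $\phi$ loses at most $O(\delta+1/r_0)$ between successive intervals. It gains at least $c$ on each interval and is bounded by $C$ there. Taking $\delta$ small and $r_0$ large bounds the number of intervals in the run. □

### 3.4 The Uniform Bound

**Proposition 3.5** *The class of orderly solutions is bounded.*

**Proof.** We complete the induction on the type. Exclude the hyperplanes supplied by Lemmas 3.2 and 3.3, and let $K_1$ be the bound in Lemma 3.3. By Lemma 3.2, $n(J)$ is finite. Take a minimal partition into plain intervals.

The union of any $K_1+1$ consecutive pieces has $n=K_1+1$, so $\theta$ has diameter greater than $\eta_0$ on it. On one of these pieces the diameter exceeds $\eta_0/(K_1+1)$. Lemma 3.4 bounds the number of such pieces, and hence $n(J)$. There are finitely many types. □

**Theorem 3.6** *There are a number $N$ and a finite union $\mathcal H$ of hyperplanes, depending only on $S,M,A$, such that every solution of (3) on a compact interval $J$ with $f\notin\mathcal H$ satisfies $n(J)\le N$.*

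**Proof.** Take $N$ and $\mathcal H$ from Proposition 3.5. We use induction on the largest number of constraints simultaneously active on $J$. It suffices to prove that the solution is orderly near each $t_*\in J$. Indeed, it is then piecewise analytic on $J$ by compactness, and hence orderly on all of $J$.

Take a compact interval neighborhood of $t_*$ on which $I(t)\subseteq I_*:=I(t_*)$. Let $Z$ be its closed subset where $I(t)=I_*$. Fewer constraints are active outside $Z$. By induction and (a), the solution is piecewise analytic on the closure of each component of the complement of $Z$. If $I_*$ is empty, there are no such components.

Let $t_1<t_2$ be regular times in the neighborhood. If $[t_1,t_2]$ misses $Z$, they are joined by a chain. Otherwise let $t_-$ and $t_+$ be the first and last points of $Z\cap[t_1,t_2]$.

There is a chain from $t_1$ to a regular time just before $t_-$ at which $\dot s_i\le0$ for all $i\in I_*$. If $t_1=t_-$, use $t_1$ itself. Likewise there is a chain to $t_2$ from a regular time at or just after $t_+$ at which $\dot s_i\ge0$ for all $i\in I_*$. These two modes are related by $\to$, so the chains join. □

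## 4 Structure of Optimal Solutions

### 4.1 Lipschitz Multipliers

Suppose that (2) either has an optimal solution, or is feasible with finite value and a bounded control set. In both cases, adding sufficiently large upper bounds on $u$ does not change the optimal value.

Use $y=(\int_0^tu,\ \alpha+ta)$ as a state, fixing the velocity of its second block by pairs of inequalities. Integrate the term $(T-t)c'u$ by parts. After renaming the data, we obtain

$$
\begin{array}{lll}
(P)&\min&\int_0^T[c'y+d'x+\tfrac12x'Qx+\gamma'u+\tfrac12u'Ru]\,dt\\
&\text{s.t.}&\dot y=u,\quad y(0)=y_0,\quad Hu\le b,\quad Gy+Fx\le0 .
\end{array}
$$

The new matrices depend only on the old matrices. The set $\{u:Hu\le b\}$ is bounded, and the last group of constraints includes $x\ge0$.

Let $z=(y,x,p,\omega,q)$, and let $Az\ge\beta$ describe the polyhedron

$$\mathcal Z=\{Gy+Fx\le0,\quad p=R^{1/2}\omega+\gamma+H'q,\quad q\ge0\}.$$

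Set

$$Sz=(p,0,y,0,0),\qquad Mz=(0,Qx,0,\omega,0),\qquad f=(\tilde c,\tilde d,f_3,f_4,f_5).$$

Put $\tilde b=f_5+Hf_3$ and $\tilde\gamma=\gamma-Rf_3-R^{1/2}f_4$. With $u=\dot y$, system (3) says that $\omega=R^{1/2}(u-f_3)-f_4$ and that, for some $\lambda$,

$$
\begin{gathered}
\dot p=\tilde c+G'\lambda,\qquad Qx+\tilde d+F'\lambda=0,\qquad0\le\lambda\perp-(Gy+Fx)\ge0,\\
p=Ru+\tilde\gamma+H'q,\qquad0\le q\perp\tilde b-Hu\ge0 .
\end{gathered}\tag{12}
$$

Let $(P_f)$ be $(P)$ with the data $\tilde b,\tilde c,\tilde d,\tilde\gamma$. The vector $f^0=(c,d,0,0,b)$ gives back $(P)$. It lies in the closure of the open set $\mathcal O=\{f:\tilde b>b,\ \tilde d>d\}$.

**Lemma 4.1** *For $f\in\mathcal O$ outside a finite union of hyperplanes, (3) has a solution on $[0,T]$ such that $(y,x)$ is optimal for $(P_f)$ and $|x(0)|\le C(|y_0|+|\tilde d|)$. Here $C$ depends only on the matrices.*

**Proof.** Since $(P)$ has finite value, the hypothesis of item 3 of §1.2 holds for $d$. It also holds for $\tilde d$, because $Fx\le0$ implies $x\ge0$. Write $X=\{y:Ey\le0\}$ and define

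$$\varphi(y)=\tilde c'y+\min\{\tilde d'x+\tfrac12x'Qx:Gy+Fx\le0\},\qquad g(u)=\tilde\gamma'u+\tfrac12u'Ru,$$

with $\varphi=\infty$ outside $X$. We impose the following condition for all sets of rows $I,J$:

$$\tilde b_J\notin H_J(\ker E_I)\quad\text{whenever }H_J(\ker E_I)\ne\mathbb R^J.\tag{13}$$

It holds outside finitely many hyperplanes.

Put $\delta=T/m$, and minimize $\delta\sum_{j=1}^m[\varphi(y_j)+g(u_j)]$ subject to $y_j=y_{j-1}+\delta u_j$ and $Hu_j\le\tilde b$. Sampling a feasible trajectory of $(P)$ gives a feasible point whose control slacks are at least $\tilde b-b>0$.

Take an optimal solution and multipliers $\delta q_j$ for the control constraints. Comparison with the sampled point bounds $\delta\sum_j|q_j|$ independently of $m$. With $p_j=Ru_j+\tilde\gamma+H'q_j$, optimality gives

$$(p_{j+1}-p_j)/\delta\in\partial\varphi(y_j),\qquad1\le j<m.\tag{14}$$

We next bound the difference quotients. Fix $j$, and put $\rho=(u_{j+1}-u_j)/\delta$ and $\mu=(q_{j+1}-q_j)/\delta$. Since $\varphi$ is Lipschitz on bounded subsets of $X$, its subgradients at $y_j$ lie within a bounded distance of the normal cone of $X$. Thus

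$$R\rho+H'\mu-E'\pi=O(1)\tag{15}$$

for some $\pi\ge0$ supported on the rows with $E_iy_j=0$. On these rows $E_iu_j\ge0\ge E_iu_{j+1}$, so $E_i\rho\le0$. If $\mu_l\ne0$, control constraint $l$ is tight at $u_j$ or $u_{j+1}$, and $\mu_lH_l\rho\ge0$.

Consider the polyhedral cone of triples $(\bar\rho,\bar\mu,\bar\pi)$ defined as follows:

- $\bar\mu$ and $\bar\pi$ vanish outside the supports of $\mu$ and $\pi$;
- on the support of $\mu$, both $\bar\mu_l$ and $H_l\bar\rho$ have the weak sign of $\mu_l$;
- on the support of $\pi$, $\bar\pi_i\ge0\ge E_i\bar\rho$.

This cone contains $(\rho,\mu,\pi)$, and there are finitely many such cones. By (15) and Hoffman's bound, it contains a triple at bounded distance from $(\rho,\mu,\pi)$ with

$$R\bar\rho+H'\bar\mu-E'\bar\pi=0 .$$

Multiplying by $\bar\rho'$ gives a sum of nonnegative terms, so $R\bar\rho=0$. Multiplying next by $\rho'$ gives $H_J\rho=0$ and $E_I\rho=0$, where $J$ and $I$ are the supports of $\bar\mu$ and $\bar\pi$. Hence $H_Ju_j=\tilde b_J$ and $E_Iu_j=0$. But $H'\bar\mu=E'\bar\pi$ shows that $\bar\mu_J\perp H_J(\ker E_I)$. By (13), $\bar\mu=0$.

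Thus $R\rho$ and $\mu$ are bounded independently of $j$ and $m$. Choose $x_0\in\mathcal X(y_0)$ as in item 3 of §1.2, and choose $x_{j+1}\in\mathcal X(y_{j+1})$ nearest to $x_j$. Put $\omega_j=R^{1/2}(u_j-f_3)-f_4$. The vectors $z_j=(y_j,x_j,p_j,\omega_j,q_j)$ and their difference quotients are bounded. A subsequence of their interpolants converges uniformly to a Lipschitz function $z$, and the derivatives converge weakly.

By (14), the discrete form of (12) holds. System (3) is equivalent to

$$(S\dot z-Mz-f)'(\bar z-z)\le0\qquad\text{for all }\bar z\in\mathcal Z,$$

and this inequality passes to the limit.

Finally, sample any feasible trajectory of $(P_f)$. By Jensen's inequality and the continuity of $\varphi$ on $X$, the limit superior of the discrete optimal values is at most its cost. Weak lower semicontinuity shows that $(y,x)$ is optimal. □

### 4.2 The Main Theorem

**Theorem 4.2** *Fix $G,F,H$ and symmetric positive semidefinite $Q,R$. There are a number $N$ and a finite set $\Theta\subset\mathbb R\setminus\{0\}$ such that the following holds for all $\alpha,a,b,c,d,\gamma$ and all $T>0$.*

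*Suppose $(SCQP)$ has an optimal solution, or is feasible with finite value and bounded control set. Then it has an optimal solution, with $x$ continuous, and a partition of $[0,T]$ into at most $N$ segments, on each of which*

$$u(t)=u_0+tu_1+\sum_{\theta\in\Theta}e^{\theta t}u^\theta,\qquad x(t)=x_0+tx_1+t^2x_2+\sum_{\theta\in\Theta}e^{\theta t}x^\theta .$$

*If $R=0$, then $u$ can be taken piecewise constant and $x$ piecewise linear, and $N$ can be chosen to depend only on the dimensions.*

**Proof.** Choose $f_k\to f^0$ in $\mathcal O$, avoiding the hyperplanes of Theorem 3.6 and Lemma 4.1. The corresponding solutions $z_k$ have at most $N$ plain pieces.

Their controls and states $y_k$ are uniformly bounded. So are $Qx_k$, by items 3 and 4 of §1.2, and $\omega_k$. Hence $\xi_k$ is uniformly bounded, and so is $\dot z_k$ by (4). Pass to a subsequence along which the breakpoints converge, the index sets of the pieces are fixed, and $(y_k,x_k,\xi_k)$ converges uniformly.

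The limit is feasible for $(P)$. It is optimal because every feasible solution of $(P)$ is feasible for $(P_{f_k})$, and the cost coefficients converge. On each limiting segment, $(u,\dot x)$ consists of components of $v=P_I\xi$, where $\dot v=P_IMv$. The vector $M^{1/2}v$ solves a linear equation with the symmetric matrix $M^{1/2}P_IM^{1/2}$. It is therefore a constant plus a combination of real exponentials. Integration gives the stated form, with $\Theta$ the set of nonzero eigenvalues of these matrices.

Now let $R=0$, and omit $\omega$. Split $z$ into $z^1=(y,x)$ and $z^2=(p,q)$, and split $f$ and $\xi$ likewise. The polyhedron $\mathcal Z$ is a product, $S$ is block off-diagonal, and $M=\operatorname{diag}(M_1,0)$. The spaces $L_I,L_I^0,L_I^1$ are therefore products, and $P_I$ is block off-diagonal. Since $\xi^2=f^2$ is constant, $\dot z^1$ is a constant $v_\sigma$ in each mode. This gives the piecewise constant form.

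For the last assertion, choose the $f_k$ also so that $f_k'(P_I-P_{\tilde I})f_k\ne0$ whenever $P_I\ne P_{\tilde I}$. Fix $k$ and a subinterval on which $j$ active sets occur. Among its modes choose $\tau$ minimizing $|v_\sigma|_{M_1}$. Lemmas 2.2 and 2.3 apply to

$$e_\sigma=\tfrac12\xi'(P_\sigma-P_\tau)\xi=(v_\sigma-v_\tau)'\xi^1 .$$

By (7), the derivative in mode $\sigma$ is at least $\frac12|v_\sigma-v_\tau|_{M_1}^2$. Between two occurrences of $I_\tau$, we therefore have $e=0$ and $M_1(v_\sigma-v_\tau)=0$. These imply $f_k'(P_\sigma-P_\tau)f_k=0$, so $P_\sigma=P_\tau$.

Thus the interval spanned by the occurrences of $I_\tau$ is plain. Fewer than $j$ active sets occur on either side of it. By induction there are at most $2^j-1$ pieces. We may take $N=2^{2^\ell}$, where $\ell$ is the number of rows of $A$. □

**Remark 4.3** By convexity, all optimal solutions share the same $Qx$ and $Ru$ almost everywhere. These two functions therefore have the stated form for every optimal solution.

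## 5 An Application and a Counterexample

### 5.1 Convergence of the Discretized Controls

The sign-constrained LQ problem of [15] is

$$\min\int_0^T[\varphi(x)+g(u)]\,dt\quad\text{s.t.}\quad\dot x=Bu+b,\quad x(0)=\alpha,\quad x\ge0,\quad u\in U,\tag{16}$$

where $U$ is a polyhedron in the nonnegative orthant, $\varphi(x)=\frac12x'Qx+c'x$ and $g(u)=\frac12u'Ru+d'u$. The discretization in [15] uses controls that are constant on $m$ equal segments and integrates $\varphi$ by the trapezoidal rule. Let $(u^m,x^m)$ be any optimal solution of it, with $x^m$ piecewise linear.

**Theorem 5.1** *Suppose (16) is feasible, $U$ is bounded, $Q$ and $R$ are positive semidefinite, and $B'QB+R$ is positive definite. Then (16) has a unique optimal solution $(u,x)$, up to null sets. As $m\to\infty$, $x^m\to x$ uniformly and $u^m\to u$ in $L^2$.*

**Proof.** Theorem 4.2 gives a piecewise analytic optimal solution. Optimal solutions share $Qx$ and $Ru$, hence also $(B'QB+R)u$, which proves uniqueness.

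Sampling and weak lower semicontinuity, as in Lemma 4.1, give convergence of the optimal values, weak convergence of $u^m$ and uniform convergence of $x^m$. Consequently $\int|u^m|_R^2\to\int|u|_R^2$, and $R^{1/2}u^m$ converges strongly. It remains to prove strong convergence of $Q^{1/2}\dot x^m$.

Let $\delta=T/m$, and let $u_j,x_j$ be the discrete controls and nodal states. Move $u_j$ and $u_{j+1}$ toward each other by a small fraction $\varepsilon$ of their difference. Only $x_j$ changes, and it becomes $x_j+\varepsilon(x_{j+1}-2x_j+x_{j-1})$. This is feasible, so optimality gives

$$\nabla\varphi(x_j)'(x_{j+1}-2x_j+x_{j-1})\ge|u_{j+1}-u_j|_R^2 .$$

Since $\varphi$ is quadratic,

$$
\begin{aligned}
&\varphi(x_{j+1})-2\varphi(x_j)+\varphi(x_{j-1})\\
&\qquad\ge|u_{j+1}-u_j|_R^2+\tfrac12|x_{j+1}-x_j|_Q^2+\tfrac12|x_j-x_{j-1}|_Q^2.
\end{aligned}\tag{17}
$$

After removing finitely many points, $[0,T]$ consists of open intervals on which $(u,x)$ is analytic and the active constraints are fixed. Let $\chi\ge0$ be smooth with compact support in one of them.

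Multiply (17) by $\chi(j\delta)/\delta$ and sum by parts. For the $R$ term, use $|v|_R^2\ge2v'R\dot u-|\dot u|_R^2$ with $v=(u_{j+1}-u_j)/\delta$, and then weak convergence. We obtain

$$\int\ddot\chi\,\varphi(x)\ge\int\chi|\dot u|_R^2+\limsup_m\int\chi|\dot x^m|_Q^2.\tag{18}$$

In the continuous problem, the variation $u+\varepsilon\frac d{dt}(\chi\dot u)$, $x+\varepsilon\chi\ddot x$ keeps all active constraints tight. It is feasible for small $\varepsilon$ of either sign. Hence $\int\chi\nabla\varphi(x)'\ddot x=\int\chi|\dot u|_R^2$, and so

$$\int\ddot\chi\,\varphi(x)=\int\chi\big(|\dot u|_R^2+|\dot x|_Q^2\big).$$

Together with (18) and weak convergence, this gives $\int\chi|\dot x^m-\dot x|_Q^2\to0$. The derivatives are uniformly bounded, so the convergence holds on all of $[0,T]$. □

The fluid network in [15, §5.3] has $R=0$, positive definite $Q$ and invertible $B$. Its optimal processing rates are thus piecewise constant, and the discretized rates converge to them in $L^2$.

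**Remark 5.2** Uniqueness alone does not ensure convergence of the controls. Maximize $\int_0^3(1-t)u_1\,dt$ subject to

$$x_i=1-\int_0^tu_i,\qquad0\le u_1\le1,\qquad|u_2|\le1,\qquad0\le x_2\le x_1 .$$

After shifting $u_2$, this is an SCLP. Its only optimal control is $u_1=u_2=\mathbf 1_{[0,1)}$. For $m=3k+1$, the discrete optimum has $u_1=1$ on exactly the first $k$ segments and $u_1=0$ afterwards, leaving $x_1=\delta/3$. From then on, $u_2$ may alternate between $1/3$ and $-1/3$. These discrete optimal controls do not converge in $L^1$.

### 5.2 Chattering with Second-Order Cones

Take six controls $\theta_\pm,\eta_\pm,\omega_\pm$ and one free state variable $e$. Abbreviate

$$y=-\tfrac65+\int_0^t(\theta_+-\theta_-),\qquad\bar y=\tfrac{45}{64}+\int_0^t(\eta_+-\eta_-).$$

Consider

$$
\begin{array}{ll}
\min&\int_0^2[e+16(\omega_++\omega_-)+32t(\eta_++\eta_-)]\,dt\\
\text{s.t.}&64(e\mp\bar y)\ge(32t\pm y)^2,\\
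&\theta_\pm\omega_\pm\ge\eta_\pm^2,\quad\theta_\pm,\omega_\pm\ge0,\quad\theta_++\theta_-=1 .
\end{array}\tag{19}
$$

This has the form (1). Each of $\mathcal K_1$ and $\mathcal K_3$ is a product of two rotated second-order cones in $\mathbb R^3$, while $\mathcal K_2=\{0\}$ and $\mathcal K_4=\mathbb R$.

**Theorem 5.3** *Problem (19) has an optimal solution. In every optimal solution, up to a null set, $\theta_+-\theta_-$ alternates between $1$ and $-1$ on infinitely many intervals accumulating at $t=3/2$.*

**Proof.** Put

$$u=\theta_+-\theta_-,\qquad x=\bar y+ty,\qquad\zeta=(\eta_++t\theta_+)-(\eta_-+t\theta_-).$$

The state constraints say that $e\ge16t^2+|x|+y^2/64$. By the Cauchy–Schwarz inequality, with $0/0=0$,

$$\sum_\pm(\omega_\pm+2t\eta_\pm)+t^2\ge\sum_\pm\frac{(\eta_\pm+t\theta_\pm)^2}{\theta_\pm}\ge\zeta^2 .$$

For any $|u|\le1$ and $\zeta$, equality holds with $\theta_\pm=(1\pm u)/2$, $\eta_\pm=\theta_\pm(\pm\zeta-t)$ and $\omega_\pm=\theta_\pm(\pm\zeta-t)^2$. The terms $16t^2$ cancel, so (19) is equivalent to

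$$\min\int_0^2\Big[|x|+\frac{y^2}{64}+16\zeta^2\Big]dt\quad\text{s.t.}\quad\dot x=y+\zeta,\quad\dot y=u,\quad|u|\le1,\tag{20}$$

with $x(0)=45/64$ and $y(0)=-6/5$.

Suppose a feasible trajectory and Lipschitz functions $p,q$ satisfy

$$\dot p\in\partial|x|,\quad\dot q=y/32-p,\quad p=32\zeta,\quad qu=|q|,\quad p(2)=q(2)=0.\tag{21}$$

Let $\Delta$ denote the difference between another feasible trajectory and this one. Convexity, together with integration of $\frac d{dt}(p\,\Delta x+q\,\Delta y)$, shows that the difference in cost is at least

$$\int_0^2\big[(\Delta y)^2/64-q\,\Delta u\big]dt\ge\int_0^2(\Delta y)^2/64\,dt .$$

So (21) implies optimality, and it implies that $y$ and $u$ are the same in all optimal solutions.

We construct a solution of (21). In the complex variables $Z=x+iq$ and $W=p+iy$, the equations away from the axes are

$$\dot Z=\big(\tfrac1{32}-i\big)W,\qquad\dot W=\operatorname{sign}x+i\operatorname{sign}q .$$

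On $[0,1]$ take

$$Z(t)=\frac{3(1-t)(15-11t)+i\,t(36-31t)}{64},\qquad W(t)=-\frac{3+6i}{5}+(1+i)t .$$

Both $x$ and $q$ are positive on $(0,1)$, and the equations and initial conditions hold. Moreover,

$$Z(1)=\tfrac i9Z(0),\qquad W(1)=\tfrac i3W(0).$$

Extend the functions to $[0,3/2)$ by

$$Z(1+t/3)=\tfrac i9Z(t),\qquad W(1+t/3)=\tfrac i3W(t),$$

and set them equal to zero on $[3/2,2]$. The equations are invariant under this rotation and scaling. The extensions are Lipschitz and satisfy (21). On the successive intervals of lengths $1,1/3,1/9,\dots$, the control $u$ takes the values $1,1,-1,-1,1,1,\dots$. □

The equivalence with (20) explains the contrast with Theorem 4.2. Curved cones can create a state-dependent drift, $\dot x=y+\zeta$, although none appears in the separated formulation.

## 6 Concluding Remarks

The finite breakpoint structure of SCLP survives the addition of arbitrary convex quadratic costs in the state and in the control, with a bound independent of the horizon and the data vectors. It fails under second-order cone constraints. An exact method for general SCCP therefore cannot rely on a finite list of analytic pieces.

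Several questions remain. For $R\ne0$, our bound $N$ comes from compactness arguments, and we do not know whether it can depend on the dimensions alone. For $R=0$, we do not know whether the doubly exponential bound can be reduced to a singly exponential one. Theorem 5.1 and Remark 5.2 leave open which conditions ensure convergence of the controls for general cones. Finally, (19) has curved constraints on both states and controls. It is open whether chattering can be forced in the robust SCLP of [15, §5.1] when only the state constraints are curved.
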